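# Worst-Case Efficiency of Cumulative Probability Models for Continuous Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Cumulative probability models (CPMs) spare the analyst from choosing a transformation of a continuous outcome. However, they require a link function, and they are sometimes fit after censoring the outcome at two bounds. Here we determine how much power these choices can cost. The benchmark is an analysis of covariance by an oracle who knows the scale on which a randomized treatment acts additively. Neither model is assumed to be correct. We find the exact worst-case Pitman efficiency of the CPM for the three usual links and every censored fraction $c$. With the probit link and no censoring it is 1: the ordinary likelihood ratio test is asymptotically valid and never less efficient than the oracle. Censoring lowers this guarantee to $1-4c+O(c^2)$. With the logit link, the Hodges–Lehmann bound 0.864 fails once covariates are included, and the sharp constant without censoring is $0.4775\ldots$. With the complementary log-log link it is 0.

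## 1 Introduction

A linear model for a continuous outcome is useful only on a suitable scale, and that scale is seldom known. CPMs estimate it together with the regression coefficients by fitting an ordinal regression with one category per distinct outcome (Liu et al., 2017). Li et al. (2022) proved consistency and efficiency of this procedure when outcomes are censored at fixed bounds. Related efficiency results are given by Bickel and Ritov (1997), Zeng and Lin (2007), and Hoff and Basu (2026). All of these assume that the model, including its link, is correct. An analyst who does not know the transformation is unlikely to know the link, so it is natural to ask whether a CPM can do much worse than least squares with the right transformation.

For two samples without covariates the answer is classical. The probit and logit CPM score tests are then asymptotically the normal scores and Wilcoxon tests. Their efficiencies relative to the $t$-test are at least 1 (Chernoff and Savage, 1958) and 0.864 (Hodges and Lehmann, 1956). Deb et al. (2021) gave multivariate versions. Chen and Loh (1992) and Chen (1995), whose results are closest in spirit to ours, showed that estimating a transformation from a parametric family does not reduce the efficiency of the two-sample $t$-test against shifts.

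Less is known with covariates. Ghosh et al. (2026) obtained the bound 0.864 relative to regression adjustment by ranking least squares residuals, which must be computed on the scale where the treatment is additive. Lou et al. (2026) adjusted the Wilcoxon statistic without knowing that scale, and compared it with unadjusted tests. We know of no bound for a CPM against an analysis that uses both the covariates and the right scale. One difficulty is that, under misspecification, the limit of the estimated transformation has no closed form.

In this paper we characterize that limit by a system of equations, with or without censoring, and derive the local power of the CPM tests. We then minimize the relative efficiency over all joint distributions of the outcome and bounded covariates. The Chernoff–Savage theorem survives covariate adjustment on an unknown scale, whereas the Hodges–Lehmann theorem does not. We also obtain the exact worst-case cost of censoring and the worst-case size of the uncensored likelihood ratio tests.

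## 2 Method

### 2.1 Treatment Effects on an Unknown Scale

Let $Z$ be a vector of $p$ covariates, without an intercept. Let $T$ be a bounded treatment variable with variance $v>0$. The data are i.i.d. copies $(Y_i,Z_i,T_i)$, $i=1,\ldots,n$, where
$$Y=H(X+\theta T),\qquad T\text{ is independent of }(X,Z),\tag{1}$$
and $H$ is continuous, strictly increasing and unknown. No model relates $X$ to $Z$. We test $\theta=0$ against $\theta=\delta n^{-1/2}$.

An oracle who knows $H$ can regress $H^{-1}(Y)$ on $(1,Z,T)$ by least squares. The $t$-statistic for $T$ converges in distribution to $N(\delta v^{1/2}/\sigma,1)$, where
$$\sigma^2=\min_{\alpha,b}E(X-\alpha-b^TZ)^2 .$$
The CPM uses only ranks and censoring indicators, so in studying it we take $H$ to be the identity.

### 2.2 Cumulative Probability Models as Working Models

Fix bounds $-\infty\le L<U\le\infty$ and write $X'=\max\{L,\min(X,U)\}$, and similarly $Y'$. Put
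$$c_L=P(X\le L),\qquad c_U=P(X\ge U),\qquad c=c_L+c_U .$$
We require $c<1$, and positive probability beyond each finite bound. Thus $c=0$ is the uncensored CPM.

The working model is $P(Y\le y\mid Z,T)=G\{A(y)-\beta^TZ-\tau T\}$. Number the distinct values of $Y_i'$ in increasing order from 1 to $J$, and let $k(i)$ be the category of subject $i$. For intercepts $-\infty=a_0<a_1<\cdots<a_J=\infty$, the log-likelihood is
$$l_n(a,\beta,\tau)=\sum_{i=1}^n\log\left[G(a_{k(i)}-\beta^TZ_i-\tau T_i)-G(a_{k(i)-1}-\beta^TZ_i-\tau T_i)\right].$$
Let $pl_n(\tau)=\sup_{a,\beta}l_n(a,\beta,\tau)$, with maximizer $\widehat\tau$. The likelihood ratio statistic is $LR_n=2\{pl_n(\widehat\tau)-pl_n(0)\}$.

Let $(\widehat a,\widehat\beta)$ be the fit with $\tau=0$. Let $\widehat A$ be the corresponding right-continuous step function, with $\widehat A(U)=\widehat A(U-)$. Write $g=G'$ and
$$r_i^-=\widehat a_{k(i)-1}-\widehat\beta^TZ_i,\qquad r_i^+=\widehat a_{k(i)}-\widehat\beta^TZ_i,\qquad \widehat S_i=\frac{g(r_i^-)-g(r_i^+)}{G(r_i^+)-G(r_i^-)}.$$
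The score for $\tau$ is $\sum T_i\widehat S_i$. We studentize it using the randomization, as Gail et al. (1988) did for other regression models:
$$Q_n=\frac{\sum_i(T_i-\bar T)\widehat S_i}{(\widehat v\sum_i\widehat S_i^2)^{1/2}},$$
where $\widehat v$ is the sample variance of $T$.

### 2.3 Asymptotic Results

We use the following conditions.

**Condition 1.** $G$ is the standard normal, logistic, or extreme value distribution function, the last being $1-\exp(-e^x)$. These give the probit, logit and complementary log-log links.

**Condition 2.** $Z$ is bounded, and $X$ has distribution function $F$ and density $f$. For two independent subjects and every $b\ne0$, $P(X_1'<X_2',\ b^TZ_1>b^TZ_2)>0$.

**Condition 3.** $EX^2<\infty$. The conditional density $f(x\mid z)$ is absolutely continuous in $x$, and $\varphi=-\partial_x\log f(X\mid Z)$ satisfies $E\varphi^2<\infty$.

Condition 2 excludes collinearity and perfect separation. Condition 3 gives the oracle a finite variance and makes the alternatives contiguous. The regression of $X$ on $Z$ may be nonlinear, heteroscedastic and non-normal on every scale.

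Let $\psi=-g'/g$, $\lambda=g/(1-G)$ and $\mu=g/G$. For a pair $(A,\beta)$ define
$$R=A(X')-\beta^TZ,\qquad S=\begin{cases}-\mu(R),&X\le L,\\ \psi(R),&L<X<U,\\ \lambda(R),&X\ge U,\end{cases}\qquad h(x)=-E\{S\,I(X\le x)\}.$$
Let $\dot S$ be the derivative of $S$ with respect to $R$, and let $\mathcal I=\{x\in[L,U]:0<F(x)<1\}$. Consider the equations
$$ES=0,\qquad E(SZ)=0,\qquad A'=f/h\ \text{ a.e. on }\mathcal I.\tag{2}$$
By a solution we mean a pair satisfying (2) such that, on $\mathcal I$, $A$ is locally absolutely continuous, $A-G^{-1}\circ F$ is bounded, and $h>0$.

**Theorem 1.** *Under Conditions 1 and 2, (2) has exactly one solution $(A^*,\beta^*)$. If $\theta=0$, then with probability one the fit $(\widehat A,\widehat\beta)$ exists for large $n$ and, for every compact $K\subset\mathcal I$,*
$$\sup_K|\widehat A-A^*|+\|\widehat\beta-\beta^*\|+n^{-1}\sum_i(\widehat S_i-S_i)^2\to0,$$
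*where $S_i$ is evaluated at $(A^*,\beta^*)$.*

The proof is in Section A.1. A maximum principle keeps every fitted intercept within a fixed distance of its value in the model without covariates. This controls the tails whether or not the model is correct.

From now on $R,S,\dot S$ and $h$ are evaluated at $(A^*,\beta^*)$. Put
$$V=ES^2,\qquad W=E\dot S,\qquad D=E(S\varphi).$$

**Theorem 2.** *Under Conditions 1–3 and $\theta=\delta n^{-1/2}$, $Q_n$ converges in distribution to $N(\delta v^{1/2}D/V^{1/2},1)$, and*
$$n^{1/2}\widehat\tau=\frac{V^{1/2}}{v^{1/2}W}Q_n+o_p(1),\qquad LR_n=\frac VW Q_n^2+o_p(1).$$
*For the probit link, $V=W$.*

The proof is in Section A.2. The score test is therefore asymptotically valid for every link, and the probit likelihood ratio test is valid without any correction. The Pitman efficiency of the score test relative to the oracle is
$$\mathrm{ARE}=\sigma^2D^2/V .$$
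Let $e(c)$ be its infimum over all $p$, all distributions of $(X,Z)$ and all bounds that satisfy Conditions 2 and 3 and have censored fraction $c$. Our main result evaluates $e(c)$.

**Theorem 3.** *Let $0\le c<1$. For the probit and logit links,*
$$e(c)=\inf_{r,t}\left\{\frac{(1-c)^2\,\psi'(r)}{(1-c)\psi(r)^2+c\lambda(t)^2}\right\}^2,\tag{3}$$
*where the infimum is over $r\ge0$ and $t\in\mathbb R$ with*
$$(1-c)\,r\psi(r)+c\,t\lambda(t)=1-c.\tag{4}$$

*(a) For the probit link, $e(0)=1$. If $c=0$ and $X=\gamma^TZ+\zeta$ with $\zeta$ independent of $Z$, then $\mathrm{ARE}=1$ if and only if $\zeta$ is normal. For $c>0$,*
$$e(c)=c^2t_c^4,\qquad\text{where } t_c\lambda(t_c)=(1-c)/c.$$

*(b) For the logit link, $e(0)=(r_*^2-1)^2/4=0.4775\ldots$, where $r_*=1.5434\ldots$ solves $r\tanh(r/2)=1$.*

*(c) For the complementary log-log link, $e(c)=0$.*

*Two covariates suffice to approach each infimum. For $c=0$ it suffices to take $X=Z+\zeta$, with one uniform covariate and an independent error.*

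The proof is in Section A.3. With $\Delta=I(L<X<U)$, its main step is
$$\mathrm{ARE}\ge\frac{[E\{\Delta\,\psi'(R)^{1/2}\}]^4}{V^2},\qquad E(SR)=1-c.\tag{5}$$
For the uncensored probit model $S=R$ and $\psi'=1$, so (5) gives $\mathrm{ARE}\ge1$ at once. The device of bounding a mean by a harmonic mean comes from Gastwirth and Wolff's (1968) proof of the Chernoff–Savage theorem. It applies here because of the equations (2), even though $A^*$ is not explicit.

**Corollary 1.** *Let $c=0$. Over the same distributions, the supremum of $V/W$ is $1$ for the probit link, $2/(r_*^2-1)=1.447\ldots$ for the logit link, and $\infty$ for the complementary log-log link. The worst-case asymptotic sizes of the nominal 5% likelihood ratio tests are therefore 5%, approximately 10.3%, and 100%.*

## 3 Numerical Illustration

Table 1 evaluates Theorem 3 at the censored fractions in the simulations and data example of Li et al. (2022). The entries are computed from the formulas, not simulated.

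**Table 1.** Worst-case efficiency $e(c)$ relative to the oracle.

| Link | $c=0$ | 0.002 | 0.019 | 0.114 | 0.13 | 0.71 |
|---|---|---|---|---|---|---|
| Probit | 1 | 0.992 | 0.927 | 0.628 | 0.587 | 0.011 |
| Logit | 0.478 | 0.474 | 0.449 | 0.322 | 0.303 | 0.005 |
| Complementary log-log | 0 | 0 | 0 | 0 | 0 | 0 |

For the probit link $t\lambda(t)=t^2+1+O(t^{-2})$ as $t\to\infty$, so $e(c)=1-4c+O(c^2)$. Li et al. saw almost no loss from 13% censoring under a correct model. Table 1 shows that the loss can reach 41%. The distributions we construct for this are unusual, with outcomes piled up just beyond the bounds.

The worst case for the uncensored logit model is more ordinary. It has a strong linear covariate and a bimodal error, as an unmeasured binary prognostic factor could produce. Without covariates $A^*=G^{-1}\circ F$, so the residual is exactly logistic whatever $F$ is. A strong covariate instead forces the transformation to keep the regression linear, and the residual keeps its shape.

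## 4 Discussion

For testing a randomized treatment, the uncensored probit CPM has no asymptotic cost relative to analysis of covariance on the additive scale. This holds for all such scales at once and needs no correct model. The logit link is often preferred for its interpretation and its connection with the Wilcoxon test, but it does not inherit that test's guarantee after covariate adjustment.

Estimating the transformation jointly with $\beta$ matters. Suppose one first takes normal scores of the outcome and then adjusts by least squares. The role of $S$ is then played by the least squares residual of $\Phi^{-1}\{F(X)\}$ on $(1,Z)$. Take $X=Z+\zeta$ with $Z$ uniform on $(0,d)$. As $d\to\infty$, this residual converges in $L_2$ to a nonzero function of $Z/d$, which is orthogonal to $\varphi$. The corresponding ratio $\sigma^2D^2/V$ thus tends to zero.

Our results concern local shifts on some scale, a fixed number of bounded covariates, and treatment assigned independently of the covariates. They do not address heterogeneous effects or covariate-adaptive designs, and the convergence is not claimed to be uniform over distributions.

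## 5 Appendix

Below, $C$ and $\kappa$ are positive constants that may change between lines, and $\epsilon$ has distribution $G$. For the three links, $\psi(x)$ is $x$, $\tanh(x/2)$ and $e^x-1$. In each case $\psi'>0$, $g(x)\le Ce^{-|x|}$, and
$$-\mu(x)=E\{\psi(\epsilon)\mid\epsilon\le x\}<\psi(x)<E\{\psi(\epsilon)\mid\epsilon>x\}=\lambda(x).$$
Hence $\lambda'=\lambda(\lambda-\psi)>0$ and $-\mu'=\mu(\mu+\psi)>0$. Also $E\{\lambda(\epsilon+b)^4+\mu(\epsilon-b)^4\}<\infty$ for every $b$. Since $G^{-1}\{F(X)\}$ has distribution $G$, both $S$ and $R$ have fourth moments whenever $A-G^{-1}\circ F$ is bounded.

We repeatedly use Hoeffding's covariance identity, which follows from Fubini's theorem. If $ES=0$, $ES^2<\infty$, and $b$ is monotone and locally absolutely continuous on $\{0<F<1\}$ with $Eb(X)^2<\infty$, then
$$E\{S\,b(X)\}=\int h(x)b'(x)\,dx.\tag{A.1}$$

### A.1 Proof of Theorem 1

We show that (I) $\widehat\beta$ exists and is bounded, (II) the intercepts and residuals have envelopes, (III) the jumps of $\widehat A$ are $O(n^{-1})$ on compact sets, (IV) every limit point solves (2), and (V) the solution is unique. Statements about the sample hold almost surely for large $n$. Subjects are indexed so that $X_1<\cdots<X_n$. Let $n_k$ be the size of category $k$ and $q_k=G^{-1}\{(n_1+\cdots+n_k)/n\}$.

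**Proof of (I).** For any $(a,\beta)$, let $d_i$ be the distance from $\beta^TZ_i$ to $[a_{k(i)-1},a_{k(i)}]$, and let $\omega=(1+\|\beta\|)^{-1}$. For $t$ in that interval,
$$2|t-\beta^TZ_i|\ge d_i+\omega|t|-\|Z_i\|.$$
The likelihood contribution of an uncensored subject is therefore at most $Ce^{-d_i/2}\int e^{-\omega|t|/2}dt$, integrated over its interval. That of a censored subject is at most $Ce^{-d_i/2}$. The $n_0$ uncensored subjects have non-overlapping intervals, so by the arithmetic–geometric mean inequality
$$l_n(a,\beta,0)\le Cn-\tfrac12\sum_i d_i+n\log(1+\|\beta\|)-n_0\log n_0 .$$
On the other hand, $l_n(q,0,0)=\sum_k n_k\log(n_k/n)\ge-n_0\log n-n$. Since $n_0\log(n/n_0)\le n$, any $(a,\beta)$ with likelihood at least that of $(q,0)$ satisfies
$$n^{-1}\sum_i d_i\le C+2\log(1+\|\beta\|).$$
If $X_i'<X_j'$, then $d_i+d_j\ge\beta^T(Z_i-Z_j)$. Hence
$$n^{-1}\sum_i d_i\ge n^{-2}\sum_{i,j}I(X_i'<X_j')\{\beta^T(Z_i-Z_j)\}_+\ge\kappa\|\beta\|.$$
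The last step uses Condition 2 and the strong law for U-statistics, which is uniform on the unit sphere by Lipschitz continuity. Thus $\|\beta\|\le C$ on this set of parameters.

For bounded $\beta$, the likelihood tends to zero if an intercept diverges or two intercepts merge. So a maximizer exists and is a stationary point, and $\max_i|\widehat\beta^TZ_i|\le m$ for a constant $m$.

**Proof of (II).** Put $P_i=G(r_i^+)-G(r_i^-)$ and $w_i=r_i^+-r_i^-$. The score equation for $a_k$ is
$$\sum_{k(i)=k}g(r_i^+)/P_i=\sum_{k(i)=k+1}g(r_i^-)/P_i.\tag{A.2}$$
We have
$$\frac{P_i}{g(r_i^+)}=\int_0^{w_i}\frac{g(r_i^+-t)}{g(r_i^+)}dt,\qquad \frac{P_i}{g(r_i^-)}=\int_0^{w_i}\frac{g(r_i^-+t)}{g(r_i^-)}dt.$$
Because $\psi'>0$, the first integrand increases strictly with $r_i^+$, and the second decreases strictly with $r_i^-$.

Suppose that the maximum of $\widehat a_k-q_k$ over $1\le k<J$ exceeds $m$ and is attained at $k$. Then $\widehat a_k-\widehat\beta^TZ_i>q_k$ for all $i$. Moreover $\widehat a_k-\widehat a_{k-1}\ge q_k-q_{k-1}$ and $\widehat a_{k+1}-\widehat a_k\le q_{k+1}-q_k$, with infinite widths at the ends. The left side of (A.2) is then less than $ng(q_k)$ and the right side is greater, a contradiction. The minimum is treated symmetrically, so
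$$\max_{1\le k<J}|\widehat a_k-q_k|\le m.\tag{A.3}$$

Now $\widehat S_i=E\{\psi(\epsilon)\mid r_i^-<\epsilon\le r_i^+\}$ lies between $-\mu(r_i^+)$ and $\lambda(r_i^-)$. By (A.3), $|\widehat S_i|$ is at most
$$B_i=\mu\{G^{-1}(i/n)-2m-1\}+\lambda\{G^{-1}((i-1)/n)+2m+1\},$$
where $\mu(\infty)=\lambda(-\infty)=0$. This remains true if both endpoints are shifted by at most one. Comparing monotone sums with integrals gives
$$n^{-1}\sum_iB_i^4\le C.\tag{A.4}$$

**Proof of (III).** This step is a discrete version of an argument of Li et al. (2022, Section A.1). Summing (A.2) gives $\sum_i\widehat S_i=0$ and, for uncensored $j$,
$$\widehat h_j:=-n^{-1}\sum_{i<j}\widehat S_i=\frac{g(r_j^-)}{nP_j}.$$
Let $K\subset\mathcal I$ be a compact interval with $P(X\in K)>0$ that contains any finite bounds. The uncensored $j$ with $X_j\in K$ are consecutive and number at least $\kappa n$. By (A.3), their $r_j^\pm$ and $\widehat S_j$ are bounded and $\sum_j w_j\le C$. Hence $C^{-1}\le nw_j\widehat h_j\le C$.

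For any such index $j_0$ we have $\widehat h_j\le\widehat h_{j_0}+C|j-j_0|/n$, so
$$C\ge\sum_jw_j\ge C^{-1}\sum_j\frac1{n\widehat h_{j_0}+C|j-j_0|}\ge\kappa\log(1+\kappa/\widehat h_{j_0}).$$
Therefore, uniformly over these subjects,
$$\widehat h_j\ge\kappa,\qquad w_j=\frac{1+O(n^{-1})}{n\widehat h_j}\le\frac Cn.\tag{A.5}$$

**Proof of (IV).** By (A.3), (A.5) and the Glivenko–Cantelli theorem, $\widehat A$ is bounded and asymptotically equicontinuous on each $K$. Any subsequence thus has a further subsequence along which $\widehat\beta\to\beta$ and $\widehat A\to A$ uniformly on compact sets. The limit is continuous, and $|A-G^{-1}\circ F|\le m$. With $S$ evaluated at this limit, $\widehat S_i-S_i\to0$ uniformly over $X_i'\in K$.

The empirical distribution of $(X,Z)$ converges weakly almost surely. On that event, averages of all bounded, almost everywhere continuous functions converge, including functions that depend on the limit point. Restrict to $X'\in K$, bound the remainder by (A.4), and let $K$ increase. The equations $\sum\widehat S_i=0$ and $\sum\widehat S_iZ_i=0$ then give $ES=0$ and $E(SZ)=0$.

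Likewise $-n^{-1}\sum\widehat S_iI(X_i\le x)\to h(x)$. This is uniform on $K$, because the $\widehat S_i$ are bounded there. By (A.5), $h\ge\kappa$ on $K$, and summing the jumps gives $A(y)-A(x)=\int_x^yf/h$. So $(A,\beta)$ is a solution.

**Proof of (V).** For two solutions, (2) and (A.1) give
$$E\{(S_1-S_2)(R_1-R_2)\}=\int_{\mathcal I}(h_1-h_2)\left(\frac f{h_1}-\frac f{h_2}\right)\le0.$$
Since $S$ increases strictly with $R$, we get $R_1=R_2$ almost surely. Then $h_1=h_2$, so $A_1-A_2$ is constant, and hence so is $(\beta_1-\beta_2)^TZ$. Condition 2 forces $\beta_1=\beta_2$, and then $A_1=A_2$.

The whole sequence therefore converges. Mean square convergence of the residuals follows from uniform convergence on each $K$, (A.4), and $ES^4<\infty$. $\square$

### A.2 Proof of Theorem 2

First let $\theta=0$. Replacing $T_i$ by $\xi_i=T_i-ET$ does not change $pl_n$. The $\xi_i$ are independent of the null fit, so conditioning on all $(X_i,Z_i)$ and using Theorem 1 gives
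$$N_n:=n^{-1/2}\sum_i\xi_i\widehat S_i=n^{-1/2}\sum_i\xi_iS_i+o_p(1),\qquad Q_n=\frac{N_n}{(vV)^{1/2}}+o_p(1).$$
The main step is to show that, for each fixed $u$,
$$pl_n(un^{-1/2})-pl_n(0)=uN_n-\tfrac12u^2vW+o_p(1).\tag{A.6}$$

The function $\Lambda(x,y)=-\log\{G(y)-G(x)\}$ is convex because $g$ is log-concave (Pratt, 1981). Set $\tau=un^{-1/2}$. For any $(a,\beta)$, let $\Gamma_i\ge0$ be the excess of $\Lambda$, at the new endpoints of subject $i$, over its tangent plane at $(r_i^-,r_i^+)$. Since the null fit is stationary,
$$l_n(a,\beta,\tau)-pl_n(0)=uN_n-\sum_i\Gamma_i.$$
We must show that $\inf_{a,\beta}\sum\Gamma_i\to u^2vW/2$ in probability.

**Upper bound.** The second derivative in $x$ of $\Lambda(r_i^-+x,r_i^++x)$ is $E\psi'(\epsilon)-\mathrm{var}\,\psi(\epsilon)$, computed conditionally on $\epsilon$ lying in the shifted interval. For each link, either $\psi'\le1$ or $\psi'=1+\psi$. So this derivative lies in $[0,1+B_i]$ for $|x|\le1$, and similarly $\dot S\le1+|S|$.

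By Theorem 1 and (A.5), the derivative differs from $\dot S_i$ by $o(1)$ as $x\to0$ and $n\to\infty$, uniformly over $X_i'\in K$. Taking $(a,\beta)=(\widehat a,\widehat\beta)$, Taylor's theorem and (A.4) give $\sum\Gamma_i\to u^2vW/2$.

**Lower bound.** Fix $K$, $\varepsilon\in(0,1)$ and an integer $M$. Discard the subjects with $X_i'\notin K$. For the others, $\dot S_i$ is bounded above and away from zero. For an uncensored subject, let $x_i$ be the change in its lower endpoint and $y_i$ the change in its width. For a censored subject, let $x_i$ be the change in its finite endpoint and put $y_i=0$. We claim that, for large $n$,
$$\Gamma_i\ge\min\left\{\kappa,\ \tfrac12(1-\varepsilon)\dot S_ix_i^2+\kappa n^2y_i^2\right\}.\tag{A.7}$$

For an uncensored subject write
$$\Lambda(x,x+w)=-\log w-\log\int_0^1g(x+sw)\,ds.$$
The second term is smooth on $\mathbb R^2$, and its second derivative in $x$ equals $\psi'(x)$ at $w=0$. The first term has second derivative at least $4/(9w_i^2)$ when $|w-w_i|\le w_i/2$, and $w_i\le C/n$. So for a small fixed $\rho$ and large $n$, the Hessian dominates $\mathrm{diag}\{(1-\varepsilon)\dot S_i,\ 1/(3w_i^2)\}$ on the box $|x_i|\le\rho$, $|y_i|\le w_i/2$. This gives the quadratic bound inside the box and a constant lower bound on its boundary. Convexity extends the latter outside. For a censored subject the same argument applies in one dimension, proving (A.7).

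Split each of the left-censored, uncensored and right-censored groups into blocks of $M$ consecutive subjects, discarding fewer than $3M$ in all. Within a block,
$$x_i=\alpha-(\beta-\widehat\beta)^TZ_i-\tau\xi_i+e_i,$$
where $\alpha$ is common to the block and $e_i$ is the sum of the preceding $y_j$ in the block. Thus $e_i^2\le M\sum_j y_j^2$.

Apply $(x+e)^2\ge(1-\varepsilon)x^2-e^2/\varepsilon$. For large $n$ the terms in $e_i^2$ are absorbed by $\kappa n^2\sum_j y_j^2$. Hence, for every $(a,\beta)$, the sum of $\Gamma_i$ over the block is at least
$$\min\{\kappa,\ \tfrac12(1-\varepsilon)^2\tau^2\,\mathrm{RSS}\},\qquad \mathrm{RSS}=\min_{\alpha,b}\sum_{i\in\text{block}}\dot S_i(\xi_i-\alpha-b^TZ_i)^2.$$
Since $\mathrm{RSS}\le CM$ and $\tau\to0$, the second entry is eventually the smaller.

Given all $(X_i,Z_i)$, the RSS of different blocks are independent. The leverages in a block sum to at most $p+1$, so each RSS has conditional mean at least $v\{\sum_{i\in\text{block}}\dot S_i-C(p+1)\}$. By Chebyshev's inequality,
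$$\inf_{a,\beta}\sum_i\Gamma_i\ge\tfrac12(1-\varepsilon)^2u^2v\left[E\{\dot S\,I(X'\in K)\}-C(p+1)/M\right]-o_p(1).$$
Letting $M\to\infty$, $\varepsilon\to0$ and $K\uparrow\mathcal I$ proves (A.6).

**Conclusion.** The function $pl_n$ is concave. Pointwise convergence in probability of concave functions to a deterministic limit is uniform on compact sets (Pollard, 1991). Applying this after subtracting $uN_n$, the remainder in (A.6) is uniformly small on compact sets. Concavity and $N_n=O_p(1)$ then give
$$n^{1/2}\widehat\tau=N_n/(vW)+o_p(1),\qquad LR_n=N_n^2/(vW)+o_p(1).$$
By Condition 3, the shift family $f(y-\theta T\mid Z)$ is differentiable in quadratic mean, with score $T\varphi$. The alternatives are thus contiguous, and the expansions hold under them too. Since $E(\xi S\,T\varphi)=vD$, Le Cam's third lemma (van der Vaart, 1998, Example 6.7) gives the limit of $Q_n$.

Finally, (2) and (A.1) imply, for every link,
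$$E(SR)=E\{S A^*(X')\}=\int_{\mathcal I}f=1-c.\tag{A.8}$$
For the probit link, $S^2-SR=(1-\Delta)\dot S$, and $\dot S=1$ when $\Delta=1$. Hence $V=1-c+E\{(1-\Delta)\dot S\}=W$. $\square$

### A.3 Proof of Theorem 3 and Corollary 1

We prove (I) inequality (5), (II) the lower bound in (3) and its evaluation, (III) sharpness for $c=0$, (IV) sharpness for $c>0$, and (V) the remaining assertions. We write $A$ for $A^*$.

**Proof of (I).** We have $h>0$ on $\mathcal I$, $S<0$ for $X\le L$, and $S>0$ for $X\ge U$. So $h\ge0$ on the whole line. Since $S$ is orthogonal to $(1,Z)$, the Cauchy–Schwarz inequality and (A.1) give
$$\sigma V^{1/2}\ge E(SX)=\int h\ge\int_{\mathcal I\cap\{f>0\}}h=E\{\Delta/A'(X)\}.\tag{A.9}$$
For fixed $z$, $S=S(x,z)$ is non-decreasing in $x$, because $-\mu<\psi<\lambda$. Integration by parts gives
$$D=E\int f(x\mid Z)\,d_xS(x,Z)\ge E\{\Delta\,\psi'(R)A'(X)\}.\tag{A.10}$$
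To justify this, first truncate $S$ at $\pm M$. For almost every $z$, $\partial_xf(\cdot\mid z)$ is integrable and $f(\pm\infty\mid z)=0$, so there are no boundary terms. Then let $M\to\infty$, using dominated convergence on the left and monotone convergence on the right.

Multiplying (A.9) and (A.10) and applying Cauchy–Schwarz again,
$$\sigma V^{1/2}D\ge[E\{\Delta\,\psi'(R)^{1/2}\}]^2.$$
Together with (A.8), this is (5).

**Proof of (II).** Take the probit or logit link. Define $r\ge0$ by $r\psi(r)=E\{R\psi(R)\mid\Delta=1\}$. We claim that
$$E\{\psi'(R)^{1/2}\mid\Delta=1\}\ge\psi'(r)^{1/2},\qquad E\{\psi(R)^2\mid\Delta=1\}\le\psi(r)^2.\tag{A.11}$$
For the probit link both are equalities. For the logit link put $x=|R|/2$, so that $R\psi(R)=2x\tanh x$ and $\psi'(R)^{1/2}=2^{-1/2}\operatorname{sech}x$. Then
$$\frac{d(\operatorname{sech}x)}{d(x\tanh x)}=-\frac1{\cosh x+x/\sinh x}.$$
The denominator has derivative $\cosh x\,(\sinh x\cosh x-x)/\sinh^2x>0$. So $\psi'(R)^{1/2}$ is a convex function of $R\psi(R)$, and Jensen's inequality gives the first claim. The second follows from the first, since $\psi^2=1-2\psi'$.

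For the censored subjects we show that $t\lambda(t)$ is a convex function of $\lambda(t)^2$. Its derivative with respect to $\lambda^2$ is $\chi/2$, where $\chi=1/\lambda'+t/\lambda$, so we need $\chi'\ge0$. For the logit link, $\chi'(t)=e^t+1-te^{-t}>0$.

For the probit link put $M_k=\int_0^\infty s^ke^{-ts-s^2/2}ds$ and $\rho_k=M_k/M_{k-1}$. Integration by parts gives $k/\rho_k=t+\rho_{k+1}$. By Cauchy–Schwarz $\rho_k$ increases with $k$, so $\rho_k/k$ decreases. In particular $\rho_2\le2\rho_1$ and $\rho_3\le\rho_1+\rho_2$. From $\lambda=1/M_0$ and $M_k'=-M_{k+1}$ we obtain
$$\lambda'=\lambda\rho_1,\qquad\lambda''=\lambda\rho_1(2\rho_1-\rho_2)\ge0,$$
$$\lambda\chi'=\rho_2/\rho_1-2+\rho_1\rho_2=\rho_2(\rho_1+\rho_2-\rho_3)\ge0.$$

Suppose $c>0$. Let $\widetilde R=R$ under right censoring and $\widetilde R=-R$ under left censoring. By symmetry of $G$, we have $S^2=\lambda(\widetilde R)^2$ and $SR=\widetilde R\lambda(\widetilde R)$ when $\Delta=0$. Define $t_0$ by $\lambda(t_0)^2=E(S^2\mid\Delta=0)$. Jensen's inequality gives $t_0\lambda(t_0)\le E(SR\mid\Delta=0)$. Since $t\lambda(t)\to\infty$, some $t\ge t_0$ satisfies
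$$t\lambda(t)=E(SR\mid\Delta=0),\qquad \lambda(t)^2\ge E(S^2\mid\Delta=0).\tag{A.12}$$
If $c=0$, take any $t$. By (A.8), $(r,t)$ satisfies (4). Substituting (A.11) and (A.12) in (5) shows that the ARE is at least the right side of (3).

For $c=0$, (4) says $r\psi(r)=1$. The ratio $\psi'(r)/\psi(r)^2$ is then 1 for the probit link and $(r_*^2-1)/2$ for the logit link. For the probit link with $c>0$, (4) allows exactly the values $t\le t_c$, and the denominator in (3) equals $1-c+c\lambda'(t)$. As $\lambda''\ge0$, it is largest at $t=t_c$, where $r=0$. The ratio there is $(1-c)^2/\{c\lambda(t_c)^2\}=ct_c^2$.

**Proof of (III).** Call a variable, or its density, *smooth* if the density is the square of a compactly supported $C^1$ function. For any of the three links, let $\zeta$ be smooth, with $|\zeta|\le M$ and
$$E\psi(\zeta)=0,\qquad E\{\zeta\psi(\zeta)\}=1.\tag{A.13}$$
Let $X=Z+\zeta$, where $Z$ is uniform on $(0,d)$ and independent of $\zeta$. Conditions 2 and 3 hold, and $\sigma^2=\mathrm{var}\,\zeta$.

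Put $S_0=\psi(\zeta)$, $V_0=ES_0^2$ and $h_0(x)=-E\{S_0I(X\le x)\}$. Then $h_0\ge0$, because $\psi(\zeta)$ increases and $P(X\le x\mid\zeta)$ decreases with $\zeta$. On $[M,d-M]$, (A.13) gives $h_0=1/d=f$. Both $S$ and $S_0$ are orthogonal to $(1,Z)$, so by (A.1) and (A.8),
$$E\{(S-S_0)(R-\zeta)\}=2-\int_{\mathcal I}\left(h+\frac{h_0f}h\right)\le2-2\int(h_0f)^{1/2}\le\frac{4M}d.$$
Let $d\to\infty$. Since $\zeta$ is bounded and $\psi$ is strictly increasing, $R-\zeta\to0$ in probability. Moreover
$$|S-S_0|\le(S-S_0)(R-\zeta)+C\min(1,|R-\zeta|).$$
Hence $E|S-S_0|\to0$, and $\liminf V\ge V_0$ by Fatou's lemma.

The score $\varphi$ is a fixed function of $\zeta$, with $E(S_0\varphi)=E\psi'(\zeta)$. Write it as a bounded function plus one of $L_2$-norm at most $\varepsilon$. This gives $\limsup D/V^{1/2}\le E\psi'(\zeta)/V_0^{1/2}+2\varepsilon$, and so
$$\limsup_{d\to\infty}\mathrm{ARE}\le\frac{\mathrm{var}(\zeta)\{E\psi'(\zeta)\}^2}{E\psi(\zeta)^2}.\tag{A.14}$$

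For the probit and logit links, take $\zeta$ symmetric, scaled to satisfy (A.13), and increasingly concentrated near $\pm r$, where $r\psi(r)=1$. The right side of (A.14) tends to $\{\psi'(r)/\psi(r)^2\}^2$, as required.

For the complementary log-log link, let $\zeta_1$ be smooth with cumulant generating function $\mathcal K$. The variable $\zeta=b\zeta_1-\mathcal K(b)$ satisfies (A.13) exactly when $b\{\mathcal K'(b)-\mathcal K'(0)\}=1$. The left side increases strictly from 0 to $\infty$ for $b>0$, so there is a unique positive root.

Fix one smooth $\zeta_0$ satisfying (A.13). Now take $\zeta_1=\zeta_0+sB$, where $B$ is an independent Bernoulli variable with mean $e^{-3s/2}$. This variable is smooth for large $s$. As $s\to\infty$, $\mathcal K$ and $\mathcal K'$ converge uniformly on $[0,5/4]$ to those of $\zeta_0$. Hence $b\to1$ and $\mathrm{var}\,\zeta$ stays bounded, while $\log Ee^{2\zeta}=\mathcal K(2b)-2\mathcal K(b)\to\infty$. Since $E\psi'(\zeta)=1$, the right side of (A.14) tends to zero.

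**Proof of (IV).** Choose $c_L,c_U>0$ with sum $c$, numbers $t_L,t_U$, and a smooth $\zeta$ such that
$$E\psi(\zeta)=0,\quad c_L\mu(t_L)=c_U\lambda(t_U)=:\nu,\quad (1-c)E\{\zeta\psi(\zeta)\}+\nu(t_U-t_L)=1-c.\tag{A.15}$$
Put $d=(1-c)/\nu$ and $[L,U]=[0,d]$. Let $f_0$ be a smooth density supported on $[0,d]$, and set $A(x)=d\int_0^xf_0$. Generate $(X,R)$ as follows:

- With probability $c_L$, $X$ is smooth on $[-\varepsilon,0]$ and $R=t_L$.
- With probability $1-c$, $X$ has density $f_0$ and $R=\zeta$, independently.
- With probability $c_U$, $X$ is smooth on $[d,d+\varepsilon]$ and $R=t_U$.

Define $S$ from $(X,R)$ as in Section 2.3. Then $ES=0$, $E(SR)=1-c$, $h=\nu$ on $[0,d]$, $A'=f/h$ there, and
$$V=(1-c)E\psi(\zeta)^2+c_L\mu(t_L)^2+c_U\lambda(t_U)^2.$$
Let $\eta$ be smooth, independent of $(X,R)$, and bounded by $\varepsilon$. Define two covariates
$$Z_{(1)}=A(X')-R,\qquad Z_{(2)}=X-\frac{E(SX)}VS+\eta.$$
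Then $E(SZ_{(1)})=\nu d-(1-c)=0$ and $E(SZ_{(2)})=0$. So $A$ and $\beta=(1,0)^T$ solve (2).

Condition 2 holds because the uncensored part of $(X,Z)$ has a positive Lebesgue density on some box. For Condition 3, take densities with respect to Lebesgue measure, with atoms added at the censored values of $Z_{(1)}$. The joint density is the square of a function that has bounded support and is $C^1$ in $x$ with bounded derivative. The Fisher information is therefore finite.

The conditional densities vanish at $0$ and $d$, so the jumps of $S$ there do not contribute to (A.10). Hence
$$D=(1-c)\,E\psi'(\zeta)\;d\int f_0^2 .$$
Also $\sigma^2\le E(X-Z_{(2)})^2\le\{E(SX)\}^2/V+\varepsilon^2$, and $E(SX)=\int h\le1-c+2\nu\varepsilon$. Let $\varepsilon\to0$ and let $f_0$ tend in $L_2$ to the uniform density. We obtain
$$e(c)\le\{(1-c)^2E\psi'(\zeta)/V\}^2.\tag{A.16}$$

For the probit and logit links, let $(r,t)$ satisfy (4) with $r>0$. Take $c_L=c_U=c/2$ and $t_U=-t_L=t$. Take $\zeta$ symmetric, increasingly concentrated near $\pm r$, and scaled so that $E\{\zeta\psi(\zeta)\}=r\psi(r)$. Then (A.15) holds, and the right side of (A.16) tends to the expression in (3). A pair with $r=0$ is a limit of such pairs, obtained by decreasing $t$ slightly. This proves (3).

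For the complementary log-log link, take $t_L=t_U=0$, split $c$ so that $c_L\mu(0)=c_U\lambda(0)$, and use the variables $\zeta$ from (III). Then $E\psi'(\zeta)=1$ and $V\to\infty$, so $e(c)=0$.

**Proof of (V).** Consider the equality statement in (a), and assume without loss of generality that $E\zeta=0$. If $\zeta$ is normal, then $\mathrm{ARE}\le\sigma^2E\varphi^2=1$, so equality holds.

Conversely, if $\mathrm{ARE}=1$, every inequality in (I) is an equality. Since $V=1$, this means that $S=\zeta/\sigma$, that $h=0$ almost everywhere on $\{f=0\}$, and that $A'(X)$ is constant. Hence $h=\sigma f$ almost everywhere. Lipschitz functions are differences of monotone Lipschitz functions, so (A.1) gives
$$E(\zeta e^{iuX})=iu\sigma^2Ee^{iuX}.$$
The characteristic function of the bounded variable $\gamma^TZ$ has isolated zeros and can be cancelled. The characteristic function $\phi$ of $\zeta$ thus satisfies $\phi'(u)=-\sigma^2u\phi(u)$, and $\zeta$ is normal.

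For Corollary 1, the probit case is in Theorem 2. For the logit link, $W=(1-V)/2$, and $V\le r_*^{-2}$ by (A.8) and (A.11). The examples in (III) approach this bound, because $\liminf V\ge V_0$. For the complementary log-log link, $W=1+ES=1$, and $V$ is unbounded in the examples in (III). The sizes follow because $LR_n$ converges in distribution to $(V/W)\chi_1^2$ under $\theta=0$. $\square$
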